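# Optimal Resistance to False-Name Manipulations in Two-Alternative Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

A false-name-limiting method, such as a CAPTCHA or a phone check, leaves each voter with some budget of identities. We ask how often *any* mechanism can elect the true majority winner when these budgets are spent strategically. We consider two alternatives and budgets drawn i.i.d. from a known distribution, independently of preferences. Voters follow a common strategy that must be a best response whatever the numbers of supporters are. With $n$ voters and a margin of $t\sqrt n$, we show that the best accuracy over all mechanisms converges to $\Phi(Rt)$. Here $R$ is the largest ratio of mean to standard deviation of a superadditive function of the budget, and a weighted majority rule attains the bound. The same number determines the best asymptotic power of a test of the outcome. For one kind of identity, with no moment assumptions, we show that some mechanism reliably recognizes landslides if and only if plain majority does. Finally, for bounded nonzero budgets and smooth, diffuse priors, we find the asymptotically least error in Bayes–Nash equilibrium, which is again governed by $R$.

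## Introduction

An open online election counts identities, although its designer would like to count people. One person may control many identities (Douceur 2002), and the standard response in mechanism design is to demand false-name-proofness (Yokoo, Sakurai, and Matsubara 2004). When identities are free and unlimited, this leaves only voting rules that almost ignore the votes (Conitzer 2008). A cost for each extra vote permits more responsive rules (Wagman and Conitzer 2008).

Waggoner, Xia, and Conitzer (2012) proposed a different model. They describe a false-name-limiting method by a distribution $\pi$, let each voter cast an independent $\pi$-distributed number of votes, and select the winner by plain majority. They show that, in large close elections, methods are ranked by the ratio $\mu/\sigma$ of the mean of $\pi$ to its standard deviation. They also give a statistical test of the outcome, and they leave incentives to future work.

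Their analysis fixes both the rule and the behavior of the voters, so it does not say how much protection a method can actually provide. A designer could invite voters to link their identities, discount suspicious ballots, or compare the ballots received with what $\pi$ predicts. Voters would respond by splitting their identities in whatever way served them best. Is $\mu/\sigma$ a limit on all such designs, or an artifact of plain majority? What is the best design? If a few voters hold enormous numbers of identities, does any design work?

**Our contributions.** We treat the draw from $\pi$ as a private *budget* and optimize over all mechanisms for two alternatives. Except in the last result, voters use a common strategy that is a best response at every supporter profile, in expectation over the others' budgets.

First, we determine the optimal accuracy in large close elections (Theorem 1). Let $g^*$ be the superadditive function of the budget that is closest, in mean square, to "one person, one vote." Majority with weights $g^*$ is asymptotically optimal among all mechanisms. Its accuracy is determined by the ratio $R$ of the mean of $g^*$ to its standard deviation. For one kind of identity with finite variance, $R=\mu/\sigma$ if arbitrary groups can pool their identities. If voters act alone, $R$ can be much larger and can reverse the ranking given by $\mu/\sigma$. In that case $R$ also grows exponentially when independent copies of a method with some finite positive moment are combined (Theorem 3).

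Second, we determine the best asymptotic power of any test of the outcome that must withstand strategic voters (Theorem 4). The adjusted margin of victory of Waggoner, Xia, and Conitzer, computed with the weights $g^*$, comes arbitrarily close to it.

Third, for one kind of identity and arbitrary $\pi$, we bound the error of plain majority in terms of the error of any other mechanism (Theorem 5). This gives a necessary and sufficient condition for landslides to be recognizable at all.

Fourth, we allow Bayes–Nash equilibria under a smooth, diffuse prior. For bounded nonzero budgets, we find the least possible error, including its leading constant (Theorem 6). It improves on the optimal weighted majority rule by an unbounded factor, and it depends on $\pi$ only through $R$.

The closest later work concerns token voting and block rewards. The connection between splitting, pooling, and linear weights is well known there (Chen, Papadimitriou, and Roughgarden 2019; Mohan, Khezr, and Berg 2024). Most recently, Bennett et al. (2026) showed that any nontrivial rule that adds up per-wallet weights gives a splitter at least linear power. Kikuchi (2022) ranks weighted majority rules in large committees by a cosine similarity, without false names. These voting results assume a weighted form, and our main task is to rule out mechanisms of every other form. In auctions, Bayesian false-name constraints are known to be weaker than dominant-strategy ones (Gafni, Lavi, and Tennenholtz 2020; Pan et al. 2024). We know of no earlier accuracy bound that covers all voting mechanisms under random budgets.

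## Preliminaries

The alternatives are $A$ and $B$. A *supporter profile* $(a,b)$ lists their numbers of supporters, and $n=a+b$. Identities come in $\ell\ge1$ kinds, such as phone numbers and IP addresses. Each voter privately draws a budget $W\in\{0,1,2,\dots\}^\ell$ from a fixed distribution $\pi$, independently of the other voters and of her preference. We write $S$ for the support of $\pi$ and assume $\pi(0)<1$. Identities within the budget are free. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

In a *mechanism*, each identity may send one message from an arbitrary message space. The mechanism sees the multiset of messages, each labeled with the kind of its identity, and selects a winner, possibly at random. A *strategy* maps a voter's preference and budget to a random multiset of messages within that budget. All voters use the same strategy, with independent randomness.

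Fix $c\in\{1,2,\dots,\infty\}$, the size of the largest group that can coordinate. The main case is $c=1$. A *scheme* is a mechanism together with a strategy that satisfies the following equilibrium condition. Whatever the supporter profile of the other voters, no group of at most $c$ supporters of one alternative, with any budgets in $S$, can raise its winning probability by sending other messages within their pooled budget. The probability is taken over the others' budgets and all randomization.

Let $F(a,b)$ be the probability that $A$ wins. For $a>b$, the *accuracy* at $(a,b)$ is
$$\tfrac12\bigl(F(a,b)+1-F(b,a)\bigr).$$
For a scheme that treats the alternatives alike, this is the probability of a correct outcome.

A *move* is a pair $(u,v)$ of finite lists from $S$ with $1\le|u|\le c$ and $\sum_i v_i\le\sum_i u_i$ coordinatewise. The list $v$ may be empty. Let $U(a,b;v)$ be the probability that $A$ wins when the profile $(a,b)$ is joined by further supporters of $A$ with budgets $v$. A group with budgets $u$ can imitate a group with budgets $v$. Hence every scheme satisfies
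$$U(a,b;v)\le U(a,b;u)\quad\text{for every move }(u,v),\tag{1}$$
and the corresponding inequality for $B$. Taking $v$ empty and averaging over $u=(k)$ shows that $F$ is nondecreasing in $a$. Likewise, it is nonincreasing in $b$.

Let $K$ be the set of $g\in L^2(\pi)$ such that $\sum_i g(v_i)\le\sum_i g(u_i)$ for every move. It is a closed convex cone of nonnegative functions, which for $c=1$ are the superadditive ones. We define the *resistance* of $\pi$ as
$$R=\sup_{g\in K\setminus\{0\}}\frac{\mathbb E\,g(W)}{\operatorname{sd}g(W)}\in[0,\infty],$$
with $R=0$ if $K=\{0\}$.

Each $g\in K$ gives a scheme, the *$g$-rule*. A message names an alternative and a tag in $[0,1]$, and identical messages form a *bundle*. A bundle whose identities make up the vector $k\in S$ has weight $g(k)$, and other bundles are ignored. The total weights $G_A$ and $G_B$ decide the election, with ties broken by a fair coin. Each voter picks a uniformly random tag and sends her whole budget as one bundle for her alternative. A deviating group almost surely misses the others' tags. By the definition of $K$, it cannot increase its side's weight, so the equilibrium condition holds. *Plain majority*, in which every identity casts one vote for its owner's alternative, is also a scheme.

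**Lemma 1** *Let $g^*$ be the point of $K$ nearest to the constant function $1$, and let $\theta=\mathbb E g^*$. Then $\mathbb E (g^*)^2=\theta$, $\|1-g^*\|^2=1-\theta$, and $R^2=\theta/(1-\theta)$. For a move $(u,v)$, put*
$$e_{u,v}(k)=\frac{\#\{i:v_i=k\}-\#\{i:u_i=k\}}{\pi(k)}.$$
*If $R<\chi<\infty$, there are finitely many moves $(u^j,v^j)$ and numbers $\gamma_j>0$ such that $h=\sum_j\gamma_je_{u^j,v^j}$ satisfies*
$$\mathbb E h=\sum_j\gamma_j\bigl(|v^j|-|u^j|\bigr)=1,\qquad \operatorname{sd}h<\chi.\tag{2}$$

**Proof:** We have $K=\{g:\langle g,e_{u,v}\rangle\le0\text{ for all moves}\}$. Its polar cone is therefore the closed convex cone generated by the $e_{u,v}$. By the decomposition theorem of Moreau (1962), $1-g^*$ lies in the polar cone and is orthogonal to $g^*$. This gives the first two identities.

For $g\in K$ we get $\mathbb Eg\le\langle g,g^*\rangle\le\sqrt\theta\,\|g\|$, with equality at $g^*$. Thus $R^2=\theta/(1-\theta)$.

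If $\theta<1$, then $(1-g^*)/(1-\theta)$ lies in the polar cone and has mean $1$ and variance $R^2$. Approximate it by a finite positive combination of the $e_{u,v}$, and rescale to mean $1$. ■

We can think of $h$ as the best-disguised mixture of moves that creates one apparent extra voter.

## Evaluation of Budget Distributions

In this section, we show that $R$ determines what can be achieved in large close elections. Schemes may depend on $\pi$ and on $n$. If $R=\infty$, then $g^*=1$ and the $g^*$-rule is always correct, so we consider $R<\infty$.

**Theorem 1** *Suppose that $R<\infty$ and that $(a-b)/\sqrt n\to t\in(0,\infty)$ as $n\to\infty$. Every sequence of schemes has accuracy at most $\Phi(Rt)+o(1)$ at $(a,b)$. The accuracy of the $g^*$-rule converges to $\Phi(Rt)$.*

That is, a single weighted majority rule is asymptotically optimal at all margins of order $\sqrt n$. The upper bound follows from a stronger statement, which limits how quickly any scheme can respond to a change in support.

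**Theorem 2** *Suppose that $R<\infty$. Let $(a,b)$ and $(a',b')$ be profiles with $n$ voters each, where $a-b=O(\sqrt n)$ and $2(a'-a)/\sqrt n\to t\in(0,\infty)$. For every sequence of schemes and every real $z$,*
$$\limsup F(a,b)\le\Phi(z)\quad\text{implies}\quad\limsup F(a',b')\le\Phi(z+Rt).$$

**Proof:** Let $f$ be the probability that $A$ wins given all budgets. At each profile, $f$ takes values in $[0,1]$ and is symmetric in the budgets on each side. Let $N_k$ count the supporters of $A$ with budget $k$, and put
$$Z_k=\frac{N_k}{a\pi(k)}-1,\qquad \Delta_k(a,b)=\mathbb E_{a,b}[fZ_k].$$
Since $\mathbb EZ_k^2=O(1/a)$, we have $\Delta_k=O(a^{-1/2})$ for each fixed $k$. The following lemma does not use the equilibrium condition.

**Lemma 2** *For a fixed list $v$ of length $r$,*
$$U(a,b;v)=F(a+r,b)+\sum_i\Delta_{v_i}(a+r,b)+O(1/a),$$
*where the constant depends only on $\pi$ and $v$.*

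**Proof:** Work at the profile $(a+r,b)$, and let $m_k$ be the multiplicity of $k$ in $v$. By symmetry, $U(a,b;v)=\mathbb E[f\Lambda]$, where
$$\Lambda=\frac{\prod_k(N_k)_{m_k}}{(a+r)_r\prod_i\pi(v_i)}=\prod_i(1+Z_{v_i})+O(1/a)$$
and $(x)_m$ is the falling factorial. Each $Z_{v_i}$ is bounded and has second moment $O(1/a)$. So every product of two or more of them has expected absolute value $O(1/a)$. ■

Fix $\chi>R$ and take $h$ from Lemma 1. All profiles below are within $O(\sqrt n)$ of $(n/2,n/2)$. All estimates are uniform over these profiles and over schemes.

*Step 1: a single move.* Consider a move used in $h$, with $|u|=q$ and $|v|=r$. Inequality (1) and Lemma 2 give
$$F(a+r,b)-F(a+q,b)+\sum_i\Delta_{v_i}(a+r,b)-\sum_i\Delta_{u_i}(a+q,b)\le O(1/n).\tag{3}$$
By (2), some such move has $r>q$. Since $F$ is monotone, it follows that
$$0\le X(a,b):=F(a+1,b)-F(a,b)\le O(n^{-1/2}).$$
The same bound holds for $F(a,b)-F(a,b+1)$.

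*Step 2: combining the moves.* The terms in (3) refer to different profiles, which a mechanism may treat differently. To align them, let $L=\lfloor n^{1/4}\rfloor$, and let a bar denote the average over the profiles $(a+i,b+j)$ with $0\le i,j<L$. Then $\bar F-F=O(n^{-1/4})$. Shifting the argument of $\bar X$ or $\bar\Delta_k$ by a constant changes its value by $O(n^{-1/2}/L)$. Averaging (3) therefore gives, at the single point $(a,b)$,
$$(r-q)\bar X+\sum_i\bar\Delta_{v_i}-\sum_i\bar\Delta_{u_i}\le O(n^{-3/4}).\tag{4}$$

Let $H_A$ and $H_B$ be the averages of $h$ over the budgets of the two sides. Then
$$\sum_j\gamma_j\Bigl(\sum_i\Delta_{v^j_i}-\sum_i\Delta_{u^j_i}\Bigr)=\sum_k\pi(k)h(k)\Delta_k=\mathbb E[f(H_A-1)].\tag{5}$$
Summing (4) with the weights $\gamma_j$ and using (2), we obtain
$$\bar F(a+1,b)-\bar F(a,b)\le\overline{\mathbb E[f(1-H_A)]}+O(n^{-3/4}).$$
The same argument applies to $B$, with $1-f$ in place of $f$. Adding the two inequalities and using $\mathbb EH_B=1$ gives
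$$\bar F(a+1,b)-\bar F(a,b+1)\le\overline{\mathbb E[f(H_B-H_A)]}+O(n^{-3/4}).\tag{6}$$

*Step 3: a Gaussian bound.* The variable $Y=\frac{\sqrt n}{2}(H_B-H_A)$ has bounded second moment and converges in distribution to $N(0,\operatorname{Var}h)$. It can therefore be coupled with a standard normal $\Gamma$ so that $\mathbb E|Y-(\operatorname{sd}h)\Gamma|=o(1)$.

Let $I(p)=\varphi(\Phi^{-1}(p))$, with $I(0)=I(1)=0$. This function is continuous and concave. Among $[0,1]$-valued variables of mean $p$, the indicator of an upper tail of $\Gamma$ has the largest covariance with $\Gamma$, namely $I(p)$. Hence $\mathbb E[fY]\le\chi I(F)+o(1)$. By (6) and concavity,
$$\bar F(a+1,b)-\bar F(a,b+1)\le\frac2{\sqrt n}\Bigl(\chi I\bigl(\bar F(a,b)\bigr)+o(1)\Bigr).\tag{7}$$

*Step 4: moving between the two profiles.* Return to the profiles in the statement, and put $p_j=\bar F(a+j,b-j)$ for $0\le j\le J=a'-a$. This sequence is nondecreasing, with steps of size $O(n^{-1/2})$. By (7) and the uniform continuity of $I$,
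$$p_{j+1}-p_j\le\frac{2}{\sqrt n}\bigl(\chi I(p_j)+o(1)\bigr).$$
Suppose that $z<z_1<z_2$ and that $p_J\ge\Phi(z_2)$ for infinitely many $n$. For large $n$, we also have $p_0\le\Phi(z_1)$. The derivative of $\Phi^{-1}$ is $1/I$, and $I$ is bounded away from zero near $[\Phi(z_1),\Phi(z_2)]$. So each step that meets this interval raises $\Phi^{-1}(p_j)$ by at most $(2\chi+o(1))/\sqrt n$. There are at most $J$ steps, which gives $z_2-z_1\le\chi t$. Let $z_1\downarrow z$ and $\chi\downarrow R$. ■

**Proof of Theorem 1:** Pass to a subsequence on which $F(b,a)\to p$ and $F(a,b)\to p'$. We apply Theorem 2 from $(b,a)$ to $(a,b)$, with $2t$ in place of $t$. If $p=\Phi(z)$, then
$$p'-p\le\Phi(z+2Rt)-\Phi(z)\le2\Phi(Rt)-1.$$
If $p=0$, letting $z\to-\infty$ gives $p'=0$. If $p=1$, then $p'-p\le0$. In every case, $(1+p'-p)/2\le\Phi(Rt)$.

Under the $g^*$-rule, $G_A-G_B$ has mean $\theta(a-b)$ and variance $\theta(1-\theta)n$. If $\theta>0$, the Central Limit Theorem gives limiting accuracy $\Phi(Rt)$. If $\theta=0$, the rule is a fair coin and $R=0$. ■

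**Discussion.** Step 3 is the Neyman–Pearson argument, and bounds on the slope of $\Phi^{-1}\circ F$ are familiar from Gaussian isoperimetry (Bakry and Ledoux 1996). Here the mechanism may be able to count the voters exactly when they follow the strategy. The bound arises because it could not act on that count without rewarding imitation.

Consider one kind of identity. If $c=\infty$, then $k$ voters with budget $j$ and $j$ voters with budget $k$ can imitate each other, so every $g\in K$ is linear. For $0<\sigma<\infty$, this gives $R=\mu/\sigma$. The criterion of Waggoner, Xia, and Conitzer is thus the exact limit for all mechanisms that withstand pooling.

For any $c$, each $g\in K$ satisfies $g(k)\ge\lfloor k/j\rfloor g(j)$ for positive $j\in S$. An infinite second moment therefore forces $R=0$, and no scheme asymptotically beats a coin at margins of order $\sqrt n$.

**Example 1** Let $\ell=c=1$. Waggoner, Xia, and Conitzer simulate the distribution with probabilities $0.1,0.5,0.2,0.2$ on $0,1,2,3$. In the coordinates $(g(1),g(2),g(3))$, the cone $K$ is generated by $(1,2,3)$, $(0,1,1)$, and $(0,0,1)$. The function $1-\frac{15}{31}k$ is orthogonal to the first generator and has negative inner product with the others. So $g^*(k)=\frac{15}{31}k$, and plain majority is asymptotically optimal.

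Now compare two other methods. The first gives one identity with probability $0.99$ and two otherwise. The same check gives $R=\mu/\sigma\approx10.2$. The second gives two or three identities with equal probability, so $\mu/\sigma=5$. Yet its resistance is infinite, because requiring two identities per vote counts every voter exactly once. ■

### Combining Methods

A designer may use several methods at once. With $\ell$ independent copies of a finite-variance method, plain majority improves the ratio $\mu/\sigma$ by a factor of $\sqrt\ell$. The optimal rule does much better.

**Theorem 3** *Let $c=1$. Suppose that the $\ell$ coordinates of $W$ are i.i.d. from a fixed distribution that is not concentrated at $0$ and has a finite moment of some order $\epsilon>0$. There is a $\gamma>0$ such that $R\ge e^{\gamma\ell}$ for all large $\ell$.*

In particular, methods that each have resistance zero can have arbitrarily high resistance together.

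**Proof:** Let $k_0$ be the least positive value of a coordinate, and let $X_i$ be the $i$th coordinate divided by $k_0$, rounded down. Put $p_j=\Pr[X_i\ge j]$, so that $p_2<p_1$. Choose $\lambda$ with $(p_1+p_2)/2<\lambda<p_1$. Let $g$ be the largest $j$ such that $X$ dominates a sum of $j$ zero-one vectors, each with $\lceil\lambda\ell\rceil$ ones. This function is monotone and superadditive.

We have $g\ge1$ when at least $\lambda\ell$ of the $X_i$ are positive. Also, $g\ge j$ implies $\sum_i\min(X_i,j)\ge j\lambda\ell$. Taking $j=2$ and applying Hoeffding's inequality to both events gives $\Pr[g\ne1]\le2e^{-\gamma'\ell}$ for some $\gamma'>0$.

For general $j$, the same implication shows that $g\ge j$ requires at least $\lambda\ell/2$ coordinates with $X_i\ge\lambda j/2$. By Markov's inequality and a union bound, for a constant $C$ and all sufficiently large $j$ and $\ell$,
$$\Pr[g\ge j]\le2^\ell(Cj^{-\epsilon})^{\lambda\ell/2}\le j^{-5}.$$
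So $\mathbb Eg^4$ is bounded as $\ell\to\infty$, and $g\in K$. Lemma 1 and the Cauchy–Schwarz inequality now give
$$\frac1{1+R^2}\le\mathbb E(g-1)^2=O(e^{-\gamma'\ell/2}).\qquad■$$

## Evaluation of Election Results

A designer may wish to certify $A$ only when the evidence is strong. Voters who know the test will respond to it, so we model a *test* as a scheme in which "$A$ wins" means that $A$ is certified. Supporters of $A$ want certification, and supporters of $B$ want to prevent it. Following the max-$p$ approach of Waggoner, Xia, and Conitzer, we say that a test has *level* $\alpha$ if $F(m,m)\le\alpha$ for every $m$. By monotonicity, $F(a,b)\le\alpha$ then holds whenever $a\le b$.

**Theorem 4** *Suppose that $0<R<\infty$, $0<\alpha<1/2$, and $(a-b)/\sqrt n\to t\in(0,\infty)$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$. Every sequence of level-$\alpha$ tests satisfies*
$$\limsup F(a,b)\le\Phi(Rt-z_\alpha).$$
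*For every $\epsilon>0$, there is a level-$\alpha$ test, independent of $n$ and $t$, for which $F(a,b)\to\Phi(Rt-z_\alpha-\epsilon)$.*

**Proof:** For the upper bound, apply Theorem 2 starting from $(\lfloor n/2\rfloor,\lceil n/2\rceil)$, with $z=-z_\alpha$.

For the test, collect bundles as in the $g^*$-rule. For a constant $M_0>0$, certify $A$ when $G_A-G_B\ge M_0$ and
$$\beta:=\frac{G_A-G_B}{\sqrt{G_A+G_B}}\ge(z_\alpha+\epsilon)\sqrt{1-\theta}.$$
The derivative of $\beta$ in $G_A$ is $(G_A+3G_B)/\bigl(2(G_A+G_B)^{3/2}\bigr)\ge0$. Symmetrically, $\beta$ is nonincreasing in $G_B$. A deviating group can neither raise its side's total nor lower the other's, so this is a scheme.

For $t\ge0$, the statistic $\beta$ converges in distribution to $N(\sqrt\theta\,t,\,1-\theta)$. Since $G_A+G_B\to\infty$ in probability, the condition involving $M_0$ does not affect the limit. This gives the stated power. Taking $t=0$ shows that $F(m,m)\le\alpha$ for all $m$ beyond some $m_0$ that does not depend on $M_0$. Choose $M_0$ large enough to cover the finitely many remaining $m$. ■

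## Heavy-Tailed Budgets

When $R=0$, Theorem 1 leaves open whether a mechanism could outperform plain majority at wider margins. We now give a comparison that holds for every distribution and every electorate size.

**Theorem 5** *There is an absolute constant $C$ with the following property. Let $\ell=1$, let $\pi$ be arbitrary, and let $b,d\ge1$. Suppose that some scheme errs with probability at most $\delta$ at both $(b+d,b)$ and $(b,b+d)$. Then, at every profile with $N\ge b$ voters and margin $D\ge1$, plain majority errs with probability at most*
$$C\,\frac Nb\Bigl(\delta+\frac{b+d^2}{D^2}\Bigr).$$

That is, in electorates of comparable size, if any scheme is reliable at margin $d$, then plain majority is reliable at margins well above $d$ and $\sqrt N$.

**Proof:** We may assume $\delta\le1/8$. Exchanging the alternatives if necessary, assume $F(b+d,b+d)\ge1/2$. Fix the number of supporters of $B$ at $b+d$ and drop it from the notation. Thus $F(b)\le\delta$ and $F(b+d)\ge1/2$.

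Let $W_1,\dots,W_r$ be independent budgets. The variable $U(x;W_1,\dots,W_r)$ has mean $F(x+r)$. Among $x+r$ voters there are at least $(x+1)/r$ disjoint blocks of size $r$. The centered conditional expectations of $f$ on these blocks are orthogonal and have equal variance. This gives a standard bound on influence (compare Al-Najjar and Smorodinsky 2000):
$$\operatorname{Var}U(x;W_1,\dots,W_r)\le\frac r{x+1}\,F(x+r)\bigl(1-F(x+r)\bigr).\tag{8}$$
For $T>0$, put $Y=\min(W,T)$, $m=m(T)=\mathbb EY$, and $V=\mathbb EY^2$. Let $Y_i=\min(W_i,T)$.

*Step 1: large budgets are rare.* Suppose that $T\ge8dm$. By Markov's inequality for $\sum_i Y_i$, the sum of $d+1$ budgets exceeds $T$ with probability at most $(d+1)m/T\le1/4$. A voter with budget $k\ge T$ can imitate any list whose sum is at most $T$. Thus (1) gives
$$U(b-1;k)\ge F(b+d)-\tfrac14\ge\tfrac14.$$
But $U(b-1;W)$ has mean at most $1/8$ and, by (8), variance at most $\delta/b$. Chebyshev's inequality gives
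$$\Pr[W\ge T]\le64\delta/b\qquad\text{whenever }T\ge8d\,m(T).\tag{9}$$

*Step 2: the remaining budgets have small variance.* Voters with budget zero send nothing, so $3/8\le F(b+d)-F(b)\le d\Pr[W>0]$. The continuous function $T/m(T)$ is therefore below $8d$ at $T=1$, and it tends to infinity. Fix $T$ with $T=8dm$. We claim that
$$V/m^2\le8+C'd^2/b\tag{10}$$
for an absolute constant $C'$. If $b<8d$, this follows from $V\le Tm=8dm^2$. So assume $b\ge8d$.

Take $k\in S$ with $y=\min(k,T)\ge4m$, and put $r=r(y)=\lfloor y/(2m)\rfloor$. Then $2\le r\le4d$ and $r-1\ge y/(6m)$. The event $E=\{W_1+\dots+W_r>y\}$ implies $\sum_iY_i\ge y$, and this sum has mean at most $y/2$. Hence $\Pr[E]\le1/2$ and $\Pr[E]\le4rV/y^2$. By (1), (8), and Cauchy–Schwarz,
$$\begin{aligned}U(x;k)&\ge\mathbb E\bigl[U(x;W_1,\dots,W_r)\mid E^c\bigr]\\&\ge F(x+r)-\sqrt{\frac r{x+1}\Pr[E]}\\&\ge F(x+r)-\frac1m\sqrt{\frac V{x+1}}.\end{aligned}$$
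Subtract $F(x+1)$, multiply by $y\pi(k)$, and sum over these $k$. By (8) with $r=1$ and Cauchy–Schwarz, the left side becomes at most $\frac12\sqrt{V/(x+1)}$. Thus
$$\mathbb E\Bigl[Y\bigl(F(x+r(Y))-F(x+1)\bigr);\,Y\ge4m\Bigr]\le\frac32\sqrt{\frac V{x+1}}.$$
Now sum over the $5d$ values $x=b-4d,\dots,b+d-1$. For $2\le r\le4d$, telescoping and monotonicity give
$$\sum_x\bigl(F(x+r)-F(x+1)\bigr)=\sum_{j=1}^{r-1}\bigl(F(b+d+j)-F(b-4d+j)\bigr)\ge\tfrac38(r-1).$$
It follows that
$$\frac{\mathbb E[Y^2;\,Y\ge4m]}{16m}\le\frac{15d}2\sqrt{\frac{2V}b}.$$
We have $\mathbb E[Y^2;\,Y<4m]\le4m^2$. So either $V\le8m^2$ or the numerator on the left is at least $V/2$. Both cases give (10).

*Step 3: plain majority.* Truncating all budgets at $T$ and applying Chebyshev's inequality bounds its error by
$$N\Pr[W>T]+\frac{NV}{D^2m^2}.\tag{11}$$
Substitute (9) and (10). ■

**Corollary 1** *For $\ell=1$, the following are equivalent.*

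1. *For some $p\in(1/2,1)$, some sequence of schemes has accuracy tending to $1$ at the profiles $(\lceil pn\rceil,n-\lceil pn\rceil)$.*
2. *$T\Pr[W\ge T]=o(\mathbb E\min(W,T))$ as $T\to\infty$.*
3. *For every $p\in(1/2,1)$, plain majority has accuracy tending to $1$ at these profiles.*

**Proof:** Assume statement 1, and let $d_n$ be the margin with $n$ voters. Given a large $T$, take the largest $n$ with $8d_n\le T/m(T)$. Then $n\to\infty$ as $T\to\infty$, and $T/m(T)<8(n+1)$. By (9), $\Pr[W\ge T]=o(1/n)$. This proves statement 2.

Under statement 2, $V=2\int_0^Tx\Pr[W>x]\,dx=o(Tm(T))$. For large $n$, choose $T=n\,m(T)$. With $N=n$ and $D=d_n$, both terms of (11) tend to zero, which proves statement 3. Finally, statement 3 implies statement 1 because plain majority is a scheme. ■

For example, suppose that $\Pr[W\ge T]$ is of order $T^{-\gamma}$ with $0<\gamma<1$. Then no sequence of schemes recognizes even a 99% majority with probability tending to one.

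## Elections with a Common Prior

So far, strategies have been best responses at every supporter profile. We now ask what a designer gains by relying on the voters' beliefs. In this section $c=1$, and $n$ is a scale parameter for a random electorate.

Let $\rho$ be a continuously differentiable, compactly supported density on $\mathbb R^2$ with $\int\rho(x,x)\,dx>0$. The profile is drawn from the prior
$$P(a,b)\propto\rho\Bigl(\frac{a-n/2}s,\frac{b-n/2}s\Bigr),\qquad s=\omega(\sqrt n),\quad s=o(n/\ln n).$$
A supporter of $A$, conditioning on her own presence, gives the profile $(a,b)$ probability proportional to $aP(a,b)$. A supporter of $B$ uses $bP(a,b)$. We require only that the common strategy be a Bayes–Nash equilibrium under these beliefs. The mechanism may depend on the prior. The *error* is the probability that an alternative with strictly fewer supporters wins.

Let $\tau=\Pr[a=b]=\Theta(1/s)$ and $\eta=\tau\sqrt n$, so that $\eta\to0$. Margins of order $\sqrt n$ have probability of order $\eta$. So when $R<\infty$, the $g^*$-rule has error $\Omega(\eta)$.

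**Theorem 6** *Suppose that $S$ is finite, $0\notin S$, and $R<\infty$. Under the prior above, the infimum of the error over all mechanisms and all their symmetric Bayes–Nash equilibria is*
$$(1+o(1))\,\frac{\eta}{R\sqrt{2\ln(1/\eta)}}.$$

That is, beliefs reduce the error by an unbounded factor but do not change the ranking of these methods. The mechanism below counts each bundle as one vote and occasionally overrides the result. It borrows the ideas of rarely switching to a rule that supplies incentives (Núñez and Pivato 2019) and of checking reports against a known distribution (Jackson and Sonnenschein 2007).

**Proof:** Put $z=\sqrt{2\ln(1/\eta)}$, so that $z\to\infty$ and $z=O(\sqrt{\ln n})$. Let $F_0$ equal $1$, $1/2$, or $0$ according as $a-b$ is positive, zero, or negative.

*Lower bound.* Let $\varepsilon=\mathbb E|f-F_0|$. This exceeds the error by at most $\tau=o(\eta/z)$, so it suffices to bound $\varepsilon$. We may assume $\varepsilon\to0$. Fix $\chi>R$ and take $h$ from Lemma 1.

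Put $w(a,b)=2aP(a,b)/n=(1+o(1))P(a,b)$. For each fixed integer $j$, we have $\Pr[a-b=j]=(1+o(1))\tau$, and hence
$$\sum_{a,b}w(a,b)\bigl(F_0(a+j,b)-F_0(a,b)\bigr)=j\tau+o(\tau).\tag{12}$$
We also claim that if $\xi$ is uniformly bounded and $\mathbb E_P|\xi|\to0$, then
$$\sum_{a,b}w(a,b)\bigl(\xi(a+j,b)-\xi(a,b)\bigr)=o(\tau).\tag{13}$$
Indeed, the sum equals $\sum(w(a-j,b)-w(a,b))\xi(a,b)$. These differences of $w$ are supported on $O(s^2)$ profiles, where they are $O(s^{-3})(|\nabla\rho|+o(1))$. The gradient vanishes wherever $\rho$ does. By compactness, for each $\lambda>0$ there is a $C_\lambda$ with $|\nabla\rho|\le\lambda+C_\lambda\rho$. The sum is therefore $O(1/s)(\lambda+o(1)+C_\lambda\mathbb E_P|\xi|)$, which proves (13).

For a move $((k),v)$, the equilibrium condition gives
$$\sum_{a,b}w(a,b)\bigl(U(a-1,b;v)-U(a-1,b;k)\bigr)\le0.$$
Expand this by Lemma 2, whose remainder is $O(1/n)=o(\tau)$. Apply (12), and apply (13) to $F-F_0$ and to each $\Delta_{v_i}$. The result is
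$$(|v|-1)\tau+\sum_{a,b}w(a,b)\Bigl(\sum_i\Delta_{v_i}(a,b)-\Delta_k(a,b)\Bigr)\le o(\tau).$$
Sum over the moves in $h$ using (2) and (5), and add the corresponding inequality for $B$. With $Q=a(1-H_A)-b(1-H_B)$, we obtain
$$(1-o(1))\,n\tau\le\mathbb E[fQ]=\mathbb E[(f-F_0)Q],$$
where the equality holds because $Q$ has mean zero at every profile.

Let $\tilde Q=|Q|/(\chi\sqrt n)$. Since $h$ is bounded and $\operatorname{sd}h<\chi$, Bernstein's inequality gives $\Pr[\tilde Q>x]\le2e^{-x^2/2}$ for $0\le x\le n^{1/4}$ and large $n$. Also, $\tilde Q=O(\sqrt n)$ always. Therefore
$$\mathbb E(\tilde Q-z)_+\le2\eta/z+O\bigl(\sqrt n\,e^{-\sqrt n/2}\bigr)=o(\eta).$$
It follows that
$$(1-o(1))\,\eta\le\chi\,\mathbb E\bigl[|f-F_0|\,\tilde Q\bigr]\le\chi z\varepsilon+o(\eta).$$
Letting $\chi\downarrow R$ proves the lower bound.

*Upper bound.* Let $|k|$ be the total number of identities in $k$. For small $\lambda>0$, rescale $g^*(k)+\lambda|k|^2$ to a function $g$ of mean $1$, and put $\kappa=\operatorname{sd}g$. Then $\kappa\to1/R$ as $\lambda\to0$. Moreover, $\sum_ig(v_i)<g(k)$ for every move $((k),v)$ with $v\ne(k)$.

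Collect bundles as in the $g$-rule. Let $M$ be the number of valid bundles for $A$ minus the number for $B$, and put
$$Z=\frac{G_A-G_B-M}{\kappa\sqrt n}.$$
Define $z'>0$ by $(1-1/e)\varphi(z')=\kappa\eta$, so that $z'/z\to1$. The mechanism draws $\zeta$ uniformly from $[z',z'+1/z']$. If $|Z|>\zeta$, the sign of $Z$ decides the election. Otherwise the sign of $M$ decides, with ties broken by a fair coin. Write $\psi(x)=\Pr[\zeta<x]$, and view $F_0$ as a function of the margin. Then $A$ wins with probability
$$F_0(M)+(1-F_0(M))\,\psi(Z)-F_0(M)\,\psi(-Z).\tag{14}$$

Suppose that the voters of a profile within $O(s)$ of $(n/2,n/2)$ each send one full, sincere bundle. Since $0\notin S$, we have $M=a-b$. The variable $Z$ has mean zero and variance $1+o(1/\ln n)$.

We use Cramér's theorem (Petrov 1975, Chapter VIII) in the following form. A standardized sum of $\Theta(n)$ independent, uniformly bounded variables with total variance $\Theta(n)$ exceeds $x$ with probability $(1+o(1))(1-\Phi(x))$, uniformly for $0\le x=O(\sqrt{\ln n})$. Thus, uniformly over these profiles and over $|x|\le2$,
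$$\Pr[\pm Z>z'+x/z']=(1+o(1))\,e^{-x}\varphi(z')/z'.$$
Consequently,
$$\mathbb E\psi(\pm Z)=(1+o(1))\frac{\kappa\eta}{z'},\qquad\frac d{dx}\mathbb E\psi(\pm Z+x)=(1+o(1))\kappa\eta,\tag{15}$$
where the second estimate holds for almost every $x=O(n^{-1/2})$.

Now consider one voter, when all others send full, sincere bundles. Her action adds some $i$ to $M$ and some $y/(\kappa\sqrt n)$ to $Z$, where $i+y$ is her contribution to $G_A-G_B$. Only finitely many pairs $(i,y)$ are possible. By (12) and the first estimate in (15), changing $M$ changes her expectation of (14) by $i\tau+o(\tau)$. By the second estimate, then changing $Z$ contributes $y\tau+o(\tau)$, whatever the value of $F_0$. The total effect is $(i+y)\tau+o(\tau)$.

One full, sincere bundle gives her side strictly more net weight than any other action. It is therefore a best response for large $n$, and we have an equilibrium. By (14) and (15), its error is $(1+o(1))\kappa\eta/z$. Letting $\lambda\to0$ completes the proof. ■

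## Future Work

Our results assume that $\pi$ is fixed and is the same on both sides, and our optimal rules require the designer to know it. It would be useful to learn how much accuracy is lost when $\pi$ must be estimated from strategic reports. Another direction is to let voters enlarge their budgets at a cost, which would connect this model to that of Wagman and Conitzer (2008).

Theorem 1 determines the optimal accuracy up to a vanishing additive term. It does not determine the exponential rate at which the error can decay in a landslide. Likewise, Theorem 5 does not identify the optimal scheme for heavy tails. Finally, with three or more alternatives, a voter can misreport her preferences while splitting her budget. We do not know whether a single number still ranks false-name-limiting methods in that setting.
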